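# THE NUMBER OF THRESHOLD FUNCTIONS OVER AN ARBITRARY SET OF BOOLEAN TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many functions can a threshold gate compute when its terms are fixed and its weights vary? Bruck gave an upper bound for a prescribed set of monomials. Here the count is determined, to first order in the exponent and up to an additive term linear in the rank, for arbitrary Boolean terms on an arbitrary set of inputs.

Let $E$ be the set of value vectors of the terms, with zero and parallel vectors removed. Let $s$ be its rank, $B$ its number of bases, and $T$ the number of functions computed. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$$(1-\varepsilon)\ln B-C_\varepsilon s\le \ln T\le \ln B+s\ln 2.$$
No symmetry or general position is assumed, and $|E|$ may be polynomial or exponential in $s$. For $N$ Boolean vectors with a transitive group of linear symmetries, it follows that $\ln T=(1+o(1))\,s\ln(N/s)$ as $N/s\to\infty$. The lower bound fails for unrestricted real vectors.

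**Key words.** Boolean functions, capacity, hyperplane arrangements, incidence bounds, lower bounds, threshold functions

**1. Introduction.** Let $\phi_1,\dots,\phi_d$ be functions on a finite set of inputs, all with values in $\{1,-1\}$ or all with values in $\{0,1\}$. A *threshold gate* over these *terms* computes
$$\operatorname{sgn}\Big(\sum_i a_i\phi_i(X)\Big),$$
where the real weights $a_i$ are such that the sum never vanishes. The monomials $X^\alpha$, $\alpha\in S$, on $\{1,-1\}^n$ give the *$S$-threshold functions* of Bruck [7], who showed that there are at most $2^{(n+1)|S|}$ of them. We ask how far an upper bound of this kind can be improved, for each choice of terms and inputs.

Each input gives a vector $(\phi_1(X),\dots,\phi_d(X))$. Discard the zero vector, keep one vector from each parallel class, and call the resulting set $E$. The number of functions computed is the number $T(E)$ of regions into which the hyperplanes $v^\perp$, $v\in E$, divide $\mathbb R^d$. Throughout, $E$ is a finite set of nonzero, pairwise nonparallel vectors, and $s$ is its rank. A *flat* is a subspace spanned by a subset of $E$.

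DEFINITION. Given $g:\mathbb N\to\mathbb N$, the set $E$ is *$g$-thin* if, for every $m$, each subspace of dimension at most $m$ contains at most $g(m)$ members of $E$.

An $m$-dimensional subspace projects injectively onto some $m$ coordinates. Hence vectors over an alphabet of size $q$ are $g$-thin with $g(m)=q^m$.

We compare $T(E)$ with two quantities. The first is the number $B(E)$ of bases contained in $E$. The second comes from removing densest flats. Put $Z_0=\{0\}$. Given $Z_{i-1}\ne\operatorname{span}E$, choose a flat $Z_i\supsetneq Z_{i-1}$ that maximizes $n_i/k_i$, and has largest dimension subject to this, where
$$n_i=|E\cap(Z_i\setminus Z_{i-1})|,\qquad k_i=\dim Z_i-\dim Z_{i-1}.$$
This is the principal partition of matroid theory [11]. Set
$$H(E)=\sum_i k_i\ln(n_i/k_i).$$

Some background: the classical bound of Schläfli and Cover [8] gives $\ln T\le s\ln(|E|/s)+s$. For linear terms on the whole cube, Zuev [18] showed that it has the right leading term. Sharper estimates are due to Kahn, Komlós and Szemerédi [13] and to Xie [17]. For all monomials up to a given degree, the leading term was found by Baldi and Vershynin [2] for fixed degree and by Anthony [1] for every degree. These proofs use properties of random sign matrices or Reed–Muller codes that are special to the sets considered.

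For an arbitrary $E\subseteq\{0,1\}^d$, Baldi and Vershynin [3] place $\log T$ between orders $\log^2|E|$ and $d\log|E|$. Graphic arrangements are treated in [12]. In fixed dimension, the flats of an arbitrary real point set are counted up to constant factors by Lund [14], but the constants depend on the dimension.

Our main result applies to every Boolean set, uniformly in the dimension.

THEOREM 1.1. *For every $g$ and every $\varepsilon\in(0,1)$ there is $C=C(g,\varepsilon)$ such that every $g$-thin set $E$ of rank $s$ satisfies*
$$(1-\varepsilon)H(E)-Cs\ \le\ \ln T(E)\ \le\ \ln B(E)+s\ln2\ \le\ H(E)+2s.$$
*In particular, for fixed $g$, the quantities $\ln T$, $\ln B$ and $H$ are asymptotically equal whenever one of them, divided by $s$, tends to infinity.*

So, to this accuracy, the classical bound can be improved for Boolean terms only when a disproportionate share of the vectors lies in a subspace, and $H$ measures the improvement. For linear terms and for all monomials up to a given degree, the error terms in [1], [13], [17] are much smaller than ours. What is new is that the terms and inputs are arbitrary.

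In § 2 we reduce the theorem to counting chains of flats for vectors in isotropic position. A chain is built one dimension at a time, and the difficulty is that distinct vectors become parallel modulo the current flat. In § 3 we show that this costs little, except on lines with many points. In § 4 the Szemerédi–Trotter theorem disposes of such lines unless they carry a large mass. In § 5 we introduce a statistic that detects massive flats of low dimension, and in § 6 we build the chains while keeping it small. Applications are given in § 7.

**2. Reduction to chains of flats.** A *flag* is a chain of flats $W_1\subset\dots\subset W_s$ with $\dim W_t=t$. The first lemma is standard; the labeling in its proof is Björner's [6].

LEMMA 2.1. *We have $T(E)\le2^sB(E)$, and $E$ has at most $s!\,T(E)$ flags.*

*Proof.* Order $E$. A *broken circuit* is a minimal dependent set with its least element removed. By the theorems of Whitney and Zaslavsky [15], $T(E)$ is the number of subsets of $E$ that contain no broken circuit. Such subsets are independent, so each lies in a basis. This proves the first claim.

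Given a flag, put $W_0=\{0\}$ and let $v_t$ be the least member of $E$ in $W_t\setminus W_{t-1}$. Suppose that $\{v_1,\dots,v_s\}$ contains a broken circuit with removed element $v$, and let $t$ be the largest index that occurs in it. Then $v\in W_t\setminus W_{t-1}$ and $v<v_t$, a contradiction. Since the sequence $(v_t)$ determines the flag, the second claim follows. $\square$

Next we need a form of the scaling theorem of Barthe [5] and Forster [10].

LEMMA 2.2. *Let $(y_v)$ be a finite family spanning $\mathbb R^k$. Let $x$ have positive entries and be a convex combination of indicator vectors of bases of this family. Then there are an invertible matrix $A$ and scalars $c_v>0$ such that $w_v=c_vAy_v$ satisfies*
$$\sum_v w_vw_v^T=I,\qquad |w_v|^2\le2x_v.$$

*Proof.* Put $M(\xi)=\sum_v e^{\xi_v}y_vy_v^T$. By the Cauchy–Binet formula, $\det M(\xi)\ge c\,e^{\langle\xi,x\rangle}$ for some $c>0$ independent of $\xi$. So the smooth function $\ln\det M(\xi)-\langle\xi,x\rangle$ is bounded below, and its gradient takes arbitrarily small values. Its partial derivatives are $|w_v|^2-x_v$, where $w_v=e^{\xi_v/2}M(\xi)^{-1/2}y_v$. $\square$

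The following statement is proved in §§ 3–6.

THEOREM 2.1. *For every $g$ and every $\varepsilon\in(0,1)$ there is $\tau_0>0$ with the following property. Let $E$ be $g$-thin, let $L:\operatorname{span}E\to\mathbb R^k$ be linear, and let $w_v$ be a positive multiple of $Lv$ for each $v\in E$. Suppose that*
$$\sum_{v\in E}w_vw_v^T=I_k,\qquad |w_v|^2\le\tau\le\tau_0\quad(v\in E).$$
*Then there are at least $k!\,\tau^{-(1-\varepsilon)k}$ chains of flats $W_1\subset\dots\subset W_k$ with $\dim W_t=\dim LW_t=t$ for all $t$.*

*Proof of Theorem 1.1 from Theorem 2.1.* Give each $v\in E\cap(Z_i\setminus Z_{i-1})$ the weight $x_v=k_i/n_i\le1$. These weights sum to $s$. By the choice of the $Z_i$, they are nondecreasing in $i$.

A basis has at most $\dim Z_i$ members in $Z_i$ for every $i$, so the product of its weights is at least $e^{-H}$. The sum of these products over all bases is at most $s^s/s!\le e^s$. Hence $\ln B\le H+s$, and Lemma 2.1 gives both upper bounds.

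For the lower bound, let group $j\ge0$ consist of the indices $i$ with $e^{-j-1}<k_i/n_i\le e^{-j}$. A nonempty group is an interval $\alpha<i\le\beta$. Put
$$E_j=E\cap(Z_\beta\setminus Z_\alpha),\qquad K_j=\dim Z_\beta/Z_\alpha.$$

By the choice of $Z_i$, every subset of the $i$th layer has weight at most its rank modulo $Z_{i-1}$, with equality for the whole layer. These conditions describe the convex hull of the bases of a matroid [9]. Thus on each layer $x$ is a convex combination of bases of $Z_i/Z_{i-1}$. Taking unions, on $E_j$ it is a convex combination of bases of $Z_\beta/Z_\alpha$.

Apply Lemma 2.2 in this quotient, and then Theorem 2.1 to $E_j$ with $\tau=2e^{-j}$. We obtain at least
$$K_j!\,\exp\big((1-\varepsilon)jK_j-CK_j\big)$$
chains of flats, each ending in a complement of $Z_\alpha$ in $Z_\beta$. If $2e^{-j}>\tau_0$, the orderings of a single basis give the same bound, provided $C$ is large.

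Choose one chain for each group, and concatenate them in order of increasing $j$ as follows. If $U$ is the sum of the last members of the earlier chains, replace each member $W$ of the current chain by $U+W$. Here $U\cap Z_\beta=\{0\}$, so $W=(U+W)\cap Z_\beta$. Different choices therefore give different flags.

With $\pi_j=(1-e^{-\varepsilon})e^{-\varepsilon j}$, the multinomial theorem gives $s!/\prod_jK_j!\le\prod_j\pi_j^{-K_j}$. Lemma 2.1 now yields
$$\ln T\ge(1-2\varepsilon)\sum_jjK_j-C's.$$
Finally $H-s\le\sum_jjK_j\le H$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. $\square$

**3. The cost of one step.** Assume the hypotheses of Theorem 2.1, with $\tau\le e^{-5}$, and put
$$\Lambda=\ln(1/\tau),\qquad R=\Lambda^4.$$
In §§ 3–6, $C$ denotes an absolute constant that may change from line to line.

Fix a flat $W$ with $\dim W=\dim LW=k-r$, where $r\ge1$. Let $u_v$ be the orthogonal projection of $w_v$ onto $(LW)^\perp$. Then $\sum_vu_vu_v^T$ is the identity on this $r$-dimensional space.

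The *mass* of $A\subseteq E$ is $x(A)=\sum_{v\in A}|u_v|^2$. Its *rank over $W$* is $\dim(W+\operatorname{span}A)/W$. The total mass is $r$, and the mass of a set is at most its rank over $W$.

A *point* is a flat containing $W$ with one more dimension, and a *line* is one with two more. The mass $x_p$ of a point $p$ is the mass of $E\cap p$. Points of mass zero are ignored from now on. The vectors $u_v$ with $v\in p$ are parallel, so there is a vector $u_p$ with
$$u_pu_p^T=\sum_{v\in E\cap p}u_vu_v^T,\qquad |u_p|^2=x_p.$$
The vectors $u_p$ of the points on one line span at most two dimensions.

A *step* replaces $W$ by a point $f$. Since $x_f>0$, we have $\dim Lf=\dim LW+1$. After the step, the vectors of an old point $p\ne f$ have mass
$$y_{pf}=\frac{x_px_f-\langle u_p,u_f\rangle^2}{x_f}\le x_p.$$
Each line $\ell$ through $f$ becomes a single point, of mass $\sigma_{\ell f}=\sum_{p\subset\ell,\,p\ne f}y_{pf}$.

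To measure the concentration of mass above a level $\theta\ge\tau$, put
$$P(W,\theta)=\sum_px_p\ln(1+x_p/\theta).$$
Because $y_{pf}\le x_p$, we have
$$P(f,\theta)\le P(W,\theta)+\Delta_f,\qquad
\Delta_f=\sum_{\ell\supset f}\ \sum_{p\subset\ell,\,p\ne f}y_{pf}\ln\frac{\theta+\sigma_{\ell f}}{\theta+y_{pf}}\ \ge0.\tag{1}$$

DEFINITION. A line $\ell$ is *rich* if it contains a set $D_\ell$ of points, of total mass $d_\ell\ge\tau/R$, in which every point has mass at most $d_\ell/R$. We fix one such set for each rich line.

The next proof charges collinear points to a Frobenius norm, an idea from the quantitative Sylvester–Gallai theorem of [4].

LEMMA 3.1. *For every $\theta\ge\tau$,*
$$\sum_{f:\,x_f\le\theta}x_f\Delta_f\le Cr\ln\Lambda+C\Lambda\Big(r\sum_{\ell\ \mathrm{rich}}d_\ell^2\Big)^{1/2}.$$

*Proof.* Let $Q_\ell=\sum\langle u_p,u_q\rangle^2$, summed over ordered pairs of distinct points of $\ell$. Two points lie on exactly one line, so
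$$\sum_\ell Q_\ell\le\Big\|\sum_pu_pu_p^T\Big\|_F^2=r.\tag{2}$$

A line with fewer than three points contributes nothing to (1). Fix any other line, and number its points so that $x_1\ge x_2\ge\cdots$. Put
$$b=\sum_{p\ge2}x_p\le2,\qquad z=\sum_{p\ge3}x_p.$$
We first prove
$$bz\le18\,Q_\ell,\qquad \frac{x_1}{b}\sum_{p,f\ge2,\ p\ne f}x_fy_{pf}\le Q_\ell.\tag{3}$$

For the first inequality, divide the points into three classes according to their index modulo 3. The classes containing points $1,2,3$ have masses $G_1\ge G_2\ge G_3$, with $G_2\ge b/3$ and $G_3\ge z/3$. Among three nonzero vectors in a plane, some pair has squared cosine at least $1/4$. Sum this fact over all triples with one point in each class, weighted by the product of the three masses. The result is $G_1Q_\ell/2\ge G_1G_2G_3/4$, as required.

For the second inequality we may assume that the $u_p$ span a plane. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\sum_{p\ge2}u_pu_p^T$ on this plane. The sum in (3) equals $2\lambda_1\lambda_2\le2b\lambda_2$. The pairs that contain point 1 give $Q_\ell\ge2x_1\lambda_2$. This proves (3).

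Now write $y=y_{pf}$ and $\sigma=\sigma_{\ell f}$. We must add up the terms
$$x_f\,y\ln\frac{\theta+\sigma}{\theta+y}\qquad(p\ne f,\ x_f\le\theta).$$
Note that $\sum_{p,q\ge2,\,p\ne q}x_px_q\le b^2-x_2^2\le2bz$.

*Terms with $f=1$.* The logarithm is at most $(\sigma-y)/\theta$, and $x_f\le\theta$. These terms total at most $2bz$.

*Terms with $p=1$.* Each is at most $x_f(\sigma-y)\le x_f(b-x_f)$. These also total at most $2bz$.

*Terms with $p,f\ge2$.* Since $\s\sigma\le x_1+b-x_f$ and $x_f\le\theta$,
$$\ln\frac{\theta+\sigma}{\theta+y}\le\frac{x_1}{b}+\ln\frac{\theta+b-x_f}{\theta+y}.$$
By (3), the first summand contributes at most $Q_\ell$. For $f=2$ the second summand is at most $z/\theta$, and it contributes at most $z^2$. For $f\ge3$ use $y\ln((\theta+x_p)/(\theta+y))\le x_p$. The contribution of the second summand is then at most
$$z\Big(b+\sum_{p\ge2}x_p\ln\frac{\theta+b}{\theta+x_p}\Big).\tag{4}$$

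If $b\le\theta$, then (4) is at most $2bz$. Otherwise let $D=\{p\ge2:x_p\le b/R^2\}$. The logarithm in (4) is at most $2\ln R$ outside $D$ and at most $2\Lambda$ on $D$. If $D$ has mass less than $b/R$, then (4) is at most $Cbz\ln\Lambda$. If its mass is at least $b/R$, then $D$ shows that $\ell$ is rich. We may take the fixed set $D_\ell$ to have the largest possible mass, so that $d_\ell\ge x(D)$, and we do so from now on.

In every case, the line contributes at most $CQ_\ell\ln\Lambda$, plus $2\Lambda zd_\ell$ if it is rich. By (2) and (3), the sum of $z^2$ over all lines is at most $18r$. The lemma follows from (2) and the Cauchy–Schwarz inequality. $\square$

**4. Rich lines.** Define
$$\Gamma_h(W)=\max\sum_ix(A_i)^2,$$
where the maximum is over families of disjoint sets $A_i\subseteq E$, each of rank at most $h$ over $W$.

We use the Szemerédi–Trotter theorem [16]: for $j\ge2$, at most $C(n^2/j^3+n/j)$ lines contain $j$ or more of $n$ given points in the real plane. By generic projection, it holds in any real projective space.

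LEMMA 4.1. *For every $\mu_0\in(0,1)$,*
$$\sum_{\ell\ \mathrm{rich}}d_\ell^2\le C\Big(\frac r\Lambda+r\sqrt{\mu_0}+\frac{\Gamma_2(W)}{\mu_0^2}\Big).$$

*Proof.* The *angle* between points $p,q$ is the angle in $[0,\pi/2]$ between $\mathbb Ru_p$ and $\mathbb Ru_q$. It satisfies the triangle inequality. Since $\sum_qx_q\cos^2\angle(p,q)=1$, the points within angle $\pi/4$ of a given point have total mass at most 2.

Divide the directions of a plane into eight equal sectors. This gives, for each rich line, a set $D'_\ell\subseteq D_\ell$ of mass at least $d_\ell/8$ in which all angles are at most $\pi/8$. Recall that $R\ge625$.

First consider the lines with $d_\ell>\mu_0$. For a fixed point $p$, the sets $D'_\ell\setminus\{p\}$ with $p\in D'_\ell$ are disjoint. Each has mass at least $\mu_0/16$, so there are at most $32/\mu_0$ of them. Assign each point to a uniformly random set $D'_\ell$ that contains it, if there is one. The expected mass assigned to $\ell$ is at least $\mu_0d_\ell/256$. By convexity, these lines satisfy $\sum d_\ell^2\le C\,\Gamma_2(W)/\mu_0^2$.

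Next fix $\mu\le\mu_0/2$. Suppose that there are $n>0$ rich lines with $\mu<d_\ell\le2\mu$, and put $\delta=n\mu^2/r$. We claim that
$$\delta\le C(R^{-1/2}+\sqrt\mu).\tag{5}$$

Starting from their sets $D'_\ell$, repeat the following two operations for as long as possible:

- delete a point that lies in fewer than $\delta/(32\mu)$ remaining sets;
- delete a set whose remaining mass is less than $\mu/32$.

The masses of the sets initially sum to at least $n\mu/8$. Each type of operation reduces this sum by at most $n\mu/32$ in total. So some set remains.

Take a point $p$ in a remaining set, and call $q\ne p$ a *neighbor* if it shares a remaining set with $p$. Each set through $p$ has mass at least $\mu/64$ outside $p$. Hence the neighbors have total mass at least $\delta/2^{11}$.

Every neighbor lies in at least $\delta/(32\mu)$ sets, and every set has mass at most $2\mu$. So at least $\delta^2/(2^{17}\mu^2)$ sets contain a neighbor. All points of these sets are within angle $\pi/4$ of $p$, so their union has mass at most 2.

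Sample each point $q$ of this union independently with probability $x_qR/(2\mu)\le1$. The size of the sample has mean at most $R/\mu$ and second moment at most $2R^2/\mu^2$. Each of the sets receives at least $R/64$ points in expectation. By Chebyshev's inequality, it receives at least $R/128$ points with probability at least $1/2$.

Apply the Szemerédi–Trotter theorem to the sample, in the projective space of $(\operatorname{span}E)/W$, and take expectations:
$$\frac{\delta^2}{\mu^2}\le C\Big(\frac1{R\mu^2}+\frac1\mu\Big).$$
This proves (5).

The $n$ lines contribute at most $4\delta r$ to $\sum d_\ell^2$. Sum over $\mu=\mu_0/2,\mu_0/4,\dots$. Since $d_\ell\ge\tau/R$, only $O(\Lambda)$ values of $\mu$ occur, and $\Lambda R^{-1/2}=1/\Lambda$. $\square$

**5. Detecting massive flats.** Thinness makes flats of low dimension light when $W=\{0\}$, but it does not pass to quotients. We replace it by a statistic whose sampling rule does not depend on $W$.

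Choose $v\in E$ with probability $|w_v|^2/k$. Given $v$, choose $v_1,v_2,\dots$ independently, with
$$\Pr[v_i=v'\mid v]=\frac{\langle w_v,w_{v'}\rangle^2}{|w_v|^2}.$$
These probabilities sum to 1, and each is at most $\tau$. Define
$$c_m(W)=1-\frac1m\,\mathbb E\dim\big((W+\operatorname{span}\{v_1,\dots,v_m\})/W\big).$$

LEMMA 5.1. *For all positive integers $m$ and $h$:*

(i) *$c_m(W)$ is nondecreasing in $m$ and in $W$, and $c_m(\{0\})\le g(m)\tau$;*

(ii) *$\Gamma_h(W)\le hk\,(c_m(W)+h/m)$.*

*Proof.* The number $c_m(W)$ is the average over $i\le m$ of
$$\Pr\big[v_i\in W+\operatorname{span}\{v_1,\dots,v_{i-1}\}\big].$$
This probability is nondecreasing in $i$ and in $W$. For $W=\{0\}$ it is at most $g(m)\tau$. This proves (i).

Let $A$ have rank at most $h$ over $W$. Compressing a matrix by an orthogonal projection cannot increase its Frobenius norm. Also $\sum_{v\in A}u_vu_v^T$ has trace $x(A)$ and rank at most $h$. Hence
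$$\sum_{v,v'\in A}\langle w_v,w_{v'}\rangle^2=\Big\|\sum_{v\in A}w_vw_v^T\Big\|_F^2\ge\Big\|\sum_{v\in A}u_vu_v^T\Big\|_F^2\ge\frac{x(A)^2}{h}.\tag{6}$$

If $j$ of the $m$ samples fall in $A$, then the rank of the sample over $W$ is at most $m-j+h$. Given a disjoint family $(A_i)$, apply this to the member that contains $v$, if there is one. Taking expectations and using (6),
$$k\,c_m(W)\ge\sum_i\frac{x(A_i)^2}h-\frac{kh}m.\qquad\square$$

LEMMA 5.2. *Put $\partial_m(f)=c_m(f)-c_m(W)\ge0$. Then $\sum_fx_f\partial_m(f)\le1$. Moreover, for each $\eta>0$ there is a set $\mathcal X$ of points, of mass at most $\Gamma_m(W)/(\eta m)$, such that*
$$\sum_{f\notin\mathcal X}x_f\partial_m(f)\le\eta.$$

*Proof.* Let $F=W+\operatorname{span}\{v_1,\dots,v_m\}$. The step to $f$ lowers the rank of the sample by one if $f\subseteq F$, and leaves it unchanged otherwise. So
$$\partial_m(f)=\Pr[f\subseteq F]/m.$$
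The first claim follows because $F$ has mass at most $m$.

For the second, repeatedly remove a set of remaining points that has rank at most $m$ over $W$ and mass at least $\eta m$. Let $\mathcal X$ be the union of the removed sets. Their squared masses sum to at most $\Gamma_m(W)$, which bounds the mass of $\mathcal X$. Every possible $F$ has mass less than $\eta m$ outside $\mathcal X$. $\square$

Together the two lemmas say that a small value of $c_{m'}$ can be used to slow the growth of $c_m$ when $m'\gg m$. The larger statistic is not itself protected, so it is useful only for a short time. We will then discard it and let $c_m$ take its place.

**6. Building the chains.** We now prove Theorem 2.1. It suffices to take $\varepsilon<1/3$ and obtain the exponent $(1-3\varepsilon)k$.

*Parameters.* We will choose $\mu_0$, then $\gamma\in(0,1)$, and then $\tau_0$, each sufficiently small. Put
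$$A=\frac{300}{\varepsilon^2},\qquad \gamma_t=\gamma(1+A/k)^t,\qquad K=\lceil1/\gamma\rceil,\qquad J=\Big\lceil\frac{10}{\varepsilon\gamma}\Big\rceil.$$
Note that $\gamma\le\gamma_t\le\gamma e^A$ for $0\le t\le k$.

We control the steps taken at times $0\le t<t^*=\lceil(1-\varepsilon)k\rceil$. At these times $r=k-t>\varepsilon k$. Divide them into consecutive phases of length $\lceil\varepsilon\gamma k/10\rceil$, the last possibly shorter. There are at most $J$ phases. In phase $i=0,1,\dots$, which begins at time $t_i$, put
$$m=K^{J-i},\qquad m'=Km.$$

For a flat $W$ as in § 3, define
$$\Phi(W)=\inf_{\theta\ge\tau}\Big[P(W,\theta)+\frac r{20}\ln\frac\theta\tau\Big].$$
Starting from $W_0=\{0\}$, we maintain
$$c_m(W_t)\le\gamma_t,\qquad c_{m'}(W_t)\le\gamma_t+\frac{10(t-t_i)}{\varepsilon k},\qquad \Phi(W_t)\le k+\frac{\varepsilon^2\Lambda t}{40}.\tag{7}$$

The first two conditions hold at time 0 if $g(K^{J+1})\tau_0\le\gamma$. The third holds because no two members of $E$ are parallel, so $P(\{0\},\tau)\le k\ln2$. When a new phase begins, the new $m'$ is the old $m$. Thus (7) carries over by Lemma 5.1(i).

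*Estimates at one time.* Suppose that (7) holds for $W=W_t$, where $t<t^*$. Within a phase $t-t_i<\varepsilon\gamma k/10$, so $c_{m'}(W)\le2\gamma_t$. Apply Lemma 5.1(ii) with sample sizes $m'$ and $m$, respectively:
$$\Gamma_m(W)\le3mk\gamma_t,\qquad \Gamma_2(W)\le6k\gamma_t\le\frac{6\gamma e^A}{\varepsilon}\,r.\tag{8}$$

Since $r\ge1$, the infimum defining $\Phi(W)$ is attained at some $\theta$. The right derivative with respect to $\ln\theta$ is nonnegative there, so
$$\sum_p\frac{x_p^2}{\theta+x_p}\le\frac r{20}.\tag{9}$$
Take $\Lambda\ge40/\varepsilon^2$. Then (7) gives $\Phi(W)\le\varepsilon^2\Lambda k/20$, and therefore
$$\ln(\theta/\tau)\le20\Phi(W)/r\le\varepsilon\Lambda.\tag{10}$$

By Lemmas 3.1 and 4.1 and by (8),
$$\frac1{\Lambda r}\sum_{x_f\le\theta}x_f\Delta_f\le C\frac{\ln\Lambda}\Lambda+C\Big(\frac1\Lambda+\sqrt{\mu_0}+\frac{\gamma e^A}{\varepsilon\mu_0^2}\Big)^{1/2}\le\frac{\varepsilon^2}{400}.\tag{11}$$
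The last inequality is arranged by choosing $\mu_0$, $\gamma$ and $\tau_0$ in that order. These choices depend only on $\varepsilon$ and $g$.

*The admissible steps.* Apply Lemma 5.2 with $\eta=30\gamma_t/\varepsilon$ to obtain $\mathcal X$. Exclude the following five sets of points.

1. Points with $x_f>\theta$.
2. Points with $x_f\le\theta$ and $\Delta_f>\varepsilon^2\Lambda/40$.
3. Points in $\mathcal X$.
4. Points outside $\mathcal X$ with $\partial_m(f)>10\eta/r$.
5. Points with $\partial_{m'}(f)>10/r$.

Each set has mass at most $r/10$. For the first this follows from (9). For the third, (8) bounds the mass by $3k\gamma_t/\eta=\varepsilon k/10$. For the other three it follows from Markov's inequality, applied to (11) and to Lemma 5.2.

Let $f$ be any remaining point. Then
$$c_m(f)\le\gamma_t+\frac{300\gamma_t}{\varepsilon^2k}=\gamma_{t+1},\qquad c_{m'}(f)\le c_{m'}(W)+\frac{10}{\varepsilon k}.$$
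Using the same $\theta$ in the definition of $\Phi(f)$, we also get from (1)
$$\Phi(f)\le\Phi(W)+\Delta_f\le\Phi(W)+\varepsilon^2\Lambda/40.$$
So $W_{t+1}=f$ satisfies (7).

*The count.* The remaining points have total mass at least $r/2$. By (10), each has mass at most $\tau^{1-\varepsilon}$. Hence at each time $t<t^*$ there are at least $(k-t)\tau^{-(1-\varepsilon)}/2$ choices.

At later times we allow any point. There are at least $k-t$ of them, since each has mass at most 1. The number of chains is therefore at least
$$k!\,2^{-k}\tau^{-(1-\varepsilon)^2k}\ \ge\ k!\,\tau^{-(1-3\varepsilon)k},$$
where we used $\varepsilon\Lambda\ge\ln2$. This proves Theorem 2.1, and with it Theorem 1.1. $\square$

**7. Applications.** In general $H(E)$ is found by removing densest flats. Symmetry makes this unnecessary.

COROLLARY 7.1. *Fix $g$. Let $E$ be a $g$-thin set of $N$ vectors and rank $s$. Suppose that a group of invertible linear maps permutes the subspaces $\mathbb Rv$, $v\in E$, transitively. Then, uniformly in $E$,*
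$$\ln T(E)=(1+o(1))\,s\ln(N/s)\qquad\text{as }N/s\to\infty.$$

*Proof.* The function $|E\cap Z|-(n_1/k_1)\dim Z$ is supermodular on subspaces, and its maximum is zero. So the sum of two densest flats is a densest flat, and $Z_1$ is the unique largest one. It is invariant under the group and contains a member of $E$, so it contains all of $E$. Thus $H(E)=s\ln(N/s)$. $\square$

*Example.* For $S$-threshold functions on $\{1,-1\}^n$, let $\rho$ be the dimension of the affine hull of $S$ in $\mathbb F_2^n$. Distinct monomials are orthogonal, so $s=|S|$. Two inputs give parallel vectors exactly when they agree on all products $X^\alpha X^\beta$ with $\alpha,\beta\in S$, so $N=2^\rho$. Sign changes of the variables act transitively. Hence
$$\log_2T=(1+o(1))\,|S|\,(\rho-\log_2|S|)\qquad\text{as }\rho-\log_2|S|\to\infty.$$
In particular, the exponent $(n+1)|S|$ in [7] is asymptotically attained by every $S$ with $\rho=(1-o(1))n$ and $|S|=2^{o(n)}$.

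*Example.* Restrict the inputs to those with exactly $w$ coordinates equal to $-1$, and take all monomials of degree at most $j$, where $1\le j\le w\le n/2$. Here $N=\binom nw$, and the usual rank formula for inclusion matrices gives $s=\binom nj$. Permutations of the variables act transitively. If $N/s\to\infty$, then
$$\ln T=(1+o(1))\binom nj\ln\Big(\binom nw\Big/\binom nj\Big).$$

*Example.* The $n\times n$ permutation matrices have $N=n!$ and $s=(n-1)^2+1$. So there are $\exp((1+o(1))\,n^3\ln n)$ linear threshold functions on them.

**8. Concluding remarks.** We have shown that, for a threshold gate over any Boolean terms, counting functions and counting bases give the same leading exponent whenever that exponent is superlinear in the rank.

Neither restriction can simply be dropped. Take $s/2$ independent planes, each containing $n$ nonparallel real vectors. Then $T=(2n)^{s/2}$ and $B=\binom n2^{s/2}$, so $\ln T/\ln B\to1/2$ as $n\to\infty$. Thus some thinness hypothesis is needed.

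Next take direct sums of the set $\{e_i-e_j:1\le i<j\le10\}$, where the $e_i$ are coordinate vectors. Here $T=(10!)^{s/9}$ and $B=10^{8s/9}$. Since $10!<10^8$, the term linear in $s$ is needed when $\varepsilon$ is small.

Our constant is large: for Boolean vectors the proof gives $C_\varepsilon=\exp\exp O(\varepsilon^{-2})$. We have not shown that the factor $1-\varepsilon$ can be removed, but we expect that it can.

CONJECTURE. There is an absolute constant $c>0$ such that $T(E)\ge c^sB(E)$ for every set $E$ of nonzero $0/1$ vectors of rank $s$.
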